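# A Short Proof of the Soft-Label Guarantees for the Bayes Optimal Fairness-Accuracy Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness constraint can raise the smallest error that a classifier can reach. Sharma et al. (2026) estimate the resulting tradeoff from soft labels and group memberships. They prove consistency, bias bounds and sample complexity bounds under demographic parity and equal opportunity. We give one short proof of these guarantees for the same estimators. It rests on a deterministic inequality: on every sample, the error of a plug-in threshold is at most a fixed multiple of the relative error of one inverse prior. The same relative error controls the denominator of the true positive rate. Once it is bounded, the guarantees follow from three identities. The argument also removes the logarithm from the bias bounds and improves the dependence on the denominator margin $\tau$. With the Dvoretzky–Kiefer–Wolfowitz inequality, it holds uniformly in the tradeoff parameter.

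## 1 Introduction

The Bayes error is the benchmark for every classifier on a given distribution. Consider features $X$, a label $Y\in\{0,1\}$ and a sensitive attribute $A\in\{0,1\}$, with soft label $C=\Pr(Y=1\mid X,A)$. The optimal classifier thresholds $C$ at $1/2$. Its error $\mathbb E\min\{C,1-C\}$ can therefore be estimated by a sample average [2].

Under demographic parity (DP) or equal opportunity (EOP), the optimal thresholds depend on a multiplier $\lambda$ and on unknown priors [5, 6, 7]. Sharma et al. [1] estimate the thresholds on one sample, and the error and unfairness on another. Their main result is that these estimators are consistent and converge at the parametric rate [1, Theorems 4.5 and 4.6]. Companion results treat the thresholds and the cost-sensitive Bayes error [1, Theorems 4.1, 4.3 and 4.4].

The obstacle is that the estimators have random denominators, which are nested in the case of EOP. The analysis in [1] keeps each denominator away from zero on a good event and carries the exceptional probabilities into the later bounds. It argues consistency, bias and sample complexity separately, and often separately for each metric. Three observations remove most of this work.

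1. The threshold error obeys a linear bound on *every* sample, even when the estimated EOP denominator vanishes or changes sign (Lemma 3.1). That denominator needs no probabilistic control.
2. After multiplication by a true prior, the error of an estimated rate is a sum of whole-sample errors. Random group sizes drop out, and the conditional prior needs no analysis of its own.
3. Only one random reciprocal per group remains. A beta integral bounds its expected error with no exceptional event (Lemma A.1).

From these we obtain the threshold bounds (Theorem 4.1) and then the main result, for both metrics at once (Theorem 4.2). The only concentration result used is Hoeffding's inequality, and no result of [1] is assumed. Corollary 4.4 adds the uniformity in $\lambda$ suggested in [1, Remark 4.7].

**Related Work**: Soft-label estimation of the Bayes error was introduced by Ishida et al. [2] and developed further in [3]. Jeong et al. [4] estimate the false positive rate of the Bayes classifier, with a rate when the prior is known and consistency when it is estimated. The estimators studied here are those of [1]. We also keep two standard steps of that paper: conditioning on the first sample, and passing from threshold errors to population errors by a Lipschitz bound. Khurana et al. [8] analyze fair plug-in rules through their probability of disagreeing with the optimal rule, as we do, and take the class prior as known in their finite-sample bound. Computing inverse moments by integrating a generating function goes back to Chao and Strawderman [9]. Comparison with $1/((k+1)(k+2))$ is a familiar device for binomial variables; see, for example, [10, Lemma 28]. The Dvoretzky–Kiefer–Wolfowitz inequality is a common tool for controlling disparity uniformly over thresholds; see, for example, [11].

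## 2 Notations and Assumptions

Write $\pi_a=\Pr(A=a)$, $\pi_{1a}=\Pr(Y=1,A=a)$ and $\pi=\Pr(Y=1)$, all assumed positive. We observe two independent i.i.d. samples $D_\alpha,D_\beta$ of pairs $(C,A)$, of sizes $N_\alpha,N_\beta$. For a function $f$ of $(C,A)$, let $Pf$ be its population mean, and let $P_\alpha f$ and $P_\beta f$ be its two sample means. If $f$ depends on the data, the data are held fixed in $Pf$. Put
$$\hat\pi=P_\alpha C,\qquad \hat\pi_a=P_\alpha\mathbb I(A=a),\qquad \bar\pi_a=P_\beta\mathbb I(A=a).$$

To treat the metrics together, let $\chi=0$ for DP and $\chi=1$ for EOP. With $C^0=1$, define
$$v_a=\mathbb I(A=a)\,C^\chi,\qquad p_a=Pv_a,\qquad \hat p_a^+=\max\{P_\alpha v_a,\,1/N_\alpha\},\qquad p=\min\{p_0,p_1\}.$$
Thus $p_a=\pi_a$ for DP and $p_a=\pi_{1a}$ for EOP. Our analysis is organized around the relative error
$$W_a=\bigl|\,p_a/\hat p_a^+-1\,\bigr|.$$

As in [1], the first assumption below is used for consistency and the second for rates.

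**Assumption 2.1.** Given $A=a$, the soft label $C$ has no atom in $(0,1)$.

**Assumption 2.2.** Given $A=a$, the soft label $C$ has a density bounded by $L_a$. We write $L=\max\{L_0,L_1\}$.

Finally, $\Pi$ denotes truncation to $[0,1]$. The proofs are in Appendices A–C.

## 3 Bayes Optimal Fair Classifiers

The error, group rates and unfairness of a classifier $g$ are
$$R(g)=P[(1-2C)g]+\pi,\qquad \rho_a(g)=\frac{P[v_ag]}{p_a},\qquad \Delta(g)=|\rho_1(g)-\rho_0(g)|.$$
Here $\rho_a$ is the positive rate for DP and the true positive rate for EOP.

Fix $\lambda\in\mathbb R$ and let $z_a=(2a-1)\lambda/p_a$. For EOP we assume, as in [1], that $2-z_a\ge\tau>0$ for both groups. One of $z_0,z_1$ is nonnegative, so $\tau\le2$. **For DP we set $\tau=2$** and place no restriction on $\lambda$.

The Lagrangian $R+\lambda(\rho_1-\rho_0)$ equals $\pi+P[(1-2C+z_AC^\chi)g]$. Minimizing it pointwise gives the known thresholds [5, 6, 7]:
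$$g=\mathbb I(C\ge\alpha_A),\qquad \alpha_a=\varphi(z_a),\qquad
\varphi(z)=\begin{cases}\Pi\bigl(\frac{1+z}{2}\bigr)&\text{for DP},\\[3pt] \Pi\bigl(\frac1{2-z}\bigr)&\text{for EOP}.\end{cases}$$
The proofs in [1] take the population thresholds to lie in $[0,1]$. We truncate them to cover the other values of $\lambda$ too, which can change $g$ only where $C=1$. For EOP, $\varphi(2)$ may be given any value in $[0,1]$.

The plug-in rule of [1] is
$$\hat g=\mathbb I(C\ge\hat\alpha_A),\qquad \hat\alpha_a=\varphi(\hat z_a),\qquad \hat z_a=(2a-1)\lambda/\hat p_a^+.$$
For EOP, $\varphi$ jumps at $2$ and so is not Lipschitz. However, we only need a Lipschitz inequality with one argument fixed at the true value.

**Lemma 3.1.** *For every real $z$, we have $|\varphi(z)-\varphi(z_a)|\le|z-z_a|/\tau$. Consequently, on every sample,*
$$|\hat\alpha_a-\alpha_a|\le\kappa_aW_a,\qquad\text{where }\ \kappa_a=\frac{|\lambda|}{\tau p_a}.$$

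## 4 Estimating the Error and Unfairness from Soft Labels

Throughout this section, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

### 4.1 Threshold Estimation

For $x>0$, let $n_a(x)=\dfrac{2}{p_a^2}\max\Bigl\{1,\dfrac{\kappa_a^2}{x^2}\Bigr\}$.

**Theorem 4.1.** *For each group $a$, the following hold.*

1. *Consistency: $\hat\alpha_a\overset{p}{\to}\alpha_a$ as $N_\alpha\to\infty$.*
2. *Bias:*
$$\mathbb E|\hat\alpha_a-\alpha_a|\le\min\left\{\kappa_a\sqrt{\frac{6}{p_aN_\alpha}},\ \ 2\kappa_a\sqrt{\frac{1-p_a}{p_aN_\alpha}}+2e^{-p_a^2N_\alpha/2}\right\}.$$
3. *Sample Complexity: $\Pr(|\hat\alpha_a-\alpha_a|\ge x)\le2e^{-N_\alpha/n_a(x)}$ for all $x>0$. Hence $N_\alpha\ge n_a(\epsilon)\log\frac2\delta$ gives error below $\epsilon$ with probability at least $1-\delta$.*

This implies [1, Theorem 4.1] with its explicit constants. For DP, substitute $\kappa_a=|\lambda|/(2\pi_a)$. For EOP, use $\kappa_a\le2|\lambda|/(\tau^2\pi_{1a})$. The second bias bound is included only for this comparison.

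### 4.2 Cost-Sensitive Bayes Error, Expected Error and Unfairness

Suppose that in group $a$ a false positive costs $\alpha_a$ and a false negative costs $1-\alpha_a$. Given $(X,A)$, predicting $0$ has expected cost $(1-\alpha_A)C$, and predicting $1$ has expected cost $\alpha_A(1-C)$. The rule $g$ picks the smaller one, so the cost-sensitive Bayes error is
$$\beta=P\ell_\alpha,\qquad \ell_\alpha=\min\{(1-\alpha_A)C,\ \alpha_A(1-C)\}.$$

Write $R,\rho_a,\Delta$ for the values at $g$. Let $m_a\in[0,1]$ be the average of $C^\chi\hat g$ over the members of group $a$ in $D_\beta$, with $m_a=0$ if there are none. The estimators of [1] are
$$\hat\beta=P_\beta\ell_{\hat\alpha},\qquad \hat R=P_\beta[(1-2C)\hat g]+\hat\pi,\qquad \hat\Delta=|\hat\rho_1-\hat\rho_0|,$$
where
$$\hat\rho_a=m_a\ \text{ for DP},\qquad \hat\rho_a=m_a\hat\pi_a/\hat p_a^+\ \text{ for EOP}.$$
In [1] the last estimator is written $m_a/\hat\pi^+_{1|a}$. There $\hat\pi^+_{1|a}$ is the mean soft label of the $N_{\alpha,a}$ members of group $a$ in $D_\alpha$, floored at $1/N_{\alpha,a}$. This equals $\hat p_a^+/\hat\pi_a$, so the two forms agree. Ours is also defined when the group is absent.

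Set
$$B=\frac{|\lambda|}{\tau}\sqrt{\frac{6}{p^3N_\alpha}},\qquad n(x)=\max_an_a(x)=\frac2{p^2}\max\Bigl\{1,\frac{\lambda^2}{\tau^2p^2x^2}\Bigr\}.$$

**Theorem 4.2 (Main result).** *Under Assumption 2.2, the following hold for both DP and EOP.*

1. *Consistency: $(\hat\beta,\hat R,\hat\Delta)\overset p\to(\beta,R,\Delta)$ as $N_\alpha,N_\beta\to\infty$. Assumption 2.1 suffices for this when $\alpha_0,\alpha_1>0$, which is the case treated in the proofs of [1].*
2. *Bias:*
$$|\mathbb E\hat\beta-\beta|\le B,\qquad|\mathbb E\hat R-R|\le LB,\qquad \mathbb E|\hat\Delta-\Delta|\le\frac1p\Bigl(LB+\frac2{\sqrt{N_\beta}}+\frac{6\chi}{\sqrt{pN_\alpha}}\Bigr).$$
3. *Sample Complexity: Each estimator has error below $\epsilon$ with probability at least $1-\delta$ under the conditions in its row.*

| Estimator | $N_\beta$ at least | $N_\alpha$ at least |
|---|---|---|
| $\hat\beta$ | $\frac1{8\epsilon^2}\log\frac4\delta$ | $n\bigl(\frac\epsilon2\bigr)\log\frac8\delta$ |
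| $\hat R$ | $\frac{18}{\epsilon^2}\log\frac6\delta$ | $\max\bigl\{n\bigl(\frac{\epsilon}{3L}\bigr),\frac9{2\epsilon^2}\bigr\}\log\frac{12}\delta$ |
| $\hat\Delta$ | $\frac{41}{p^2\epsilon^2}\log\frac{20}\delta$ | $\max\bigl\{n\bigl(\frac{p\epsilon}{9L}\bigr),\frac{162\chi}{p^4\epsilon^2}\bigr\}\log\frac{20}\delta$ |

*The statements about $\hat\beta$ need neither assumption.*

**Remark 4.3 (Comparison with [1]).** Theorems 4.4–4.6 of [1] treat the priors as constants, and we have not optimized the powers of $p$. In that convention,
$$B=\mathcal O\Bigl(\frac{|\lambda|}{\tau\sqrt{N_\alpha}}\Bigr),\qquad n(\epsilon/L)=\mathcal O\Bigl(1+\frac{\lambda^2L^2}{\tau^2\epsilon^2}\Bigr).$$
So Theorem 4.2 gives all three results, including their explicit conditions on $N_\beta$. The factor $\sqrt{\log(1/\delta)}$ in their bias bounds disappears. For EOP, $\tau^{-2}$ improves to $\tau^{-1}$ in the bias, and $\tau^{-4}$ improves to $\tau^{-2}$ in the sample complexity.

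Our bounds also display the $N_\alpha$-terms that carry no factor of $\lambda$. Such terms occur in the proofs of [1] as well, and its order notation absorbs them for fixed $\lambda\ne0$. They cannot all be dropped at $\lambda=0$. To see this, take $C$ uniform and independent of $A$, and let $N_\beta\to\infty$. Then $\hat R-R\to\hat\pi-\pi$, and for EOP, $\hat\Delta-\Delta\to\frac38|\hat\pi_1/\hat p_1^+-\hat\pi_0/\hat p_0^+|$. Both limits have order $N_\alpha^{-1/2}$ by the central limit theorem.

**Tradeoff Estimation**: The bisection search of [1] chooses $\lambda$ from the data, so bounds for a fixed $\lambda$ do not apply to it directly. Since $W_a$ does not depend on $\lambda$, our proof extends to such choices.

**Corollary 4.4.** *Let Assumption 2.2 hold. Let $\Lambda\subseteq[-\bar\lambda,\bar\lambda]$ be an interval on which, for EOP, $2-z_a\ge\tau$ for both groups. Suppose that*
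$$N_\beta\ge\frac{41}{p^2\epsilon^2}\log\frac{14}\delta,\qquad N_\alpha\ge\frac{162}{p^4\epsilon^2}\max\Bigl\{1,\frac{\bar\lambda^2L^2}{\tau^2p^2}\Bigr\}\log\frac{14}\delta.$$
*Then, with probability at least $1-\delta$, we have $|\hat R-R|\le\epsilon$ and $|\hat\Delta-\Delta|\le\epsilon$ for all $\lambda\in\Lambda$ simultaneously.*

## 5 Conclusion

Apart from ordinary sample means, the errors of the estimators in [1] are governed by one relative error per group. Bounding it once gives consistency, bias and sample complexity for both fairness metrics. Like the original theorems, our results concern exact soft labels. Noisy soft labels would need a further argument.

## Appendix A: Helper Results

Let $Z$ be the centered average of $N$ i.i.d. variables with values in an interval of length $r$. The bound $\operatorname{Var}Z\le r^2/(4N)$ and Hoeffding's inequality [12] give
$$\mathbb EZ=0,\qquad \mathbb E|Z|\le\frac r{2\sqrt N},\qquad \Pr(|Z|\ge x)\le2e^{-2Nx^2/r^2}\quad(x>0).\tag{1}$$

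**Lemma A.1.** *Let $S$ be a sum of $N$ i.i.d. variables in $[0,1]$, each with mean $q>0$. Put $\mu=Nq$, $S^+=\max\{S,1\}$ and $W=|\mu/S^+-1|$. Then:*

- *(i) $\mathbb EW\le\sqrt{6/\mu}$.*
- *(ii) $\Pr(W\ge x)\le2\exp(-Nq^2\min\{1,x\}^2/2)$ for all $x>0$.*
- *(iii) If $\mu\ge1$, then $\mathbb E\min\{1,W\}\le2\sqrt{(1-q)/\mu}$.*

*Proof.* If $\mu<1$, then $W\le1$ and the right sides of (i) and (ii) exceed $1$. So assume $\mu\ge1$. Then $|S^+-\mu|\le|S-\mu|$, and hence $W\le|S-\mu|/S^+$. Also $\operatorname{Var}S\le\mu(1-q)$.

For $t\in(0,1)$ and $u\in[0,1]$, convexity in $u$ gives $(1-t)^u\le1-tu$. Therefore
$$\mathbb E(1-t)^S\le(1-tq)^N\le e^{-\mu t}.\tag{2}$$
Since $S+1\le2S^+$ and $S+2\le3S^+$,
$$\mathbb E\frac1{(S^+)^2}\le\mathbb E\frac6{(S+1)(S+2)}=6\int_0^1t\,\mathbb E(1-t)^S\,dt\le6\int_0^\infty te^{-\mu t}\,dt=\frac6{\mu^2}.$$
The Cauchy–Schwarz inequality now gives $\mathbb EW\le\sqrt\mu\cdot\sqrt6/\mu$, which is (i).

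Next, we have $\min\{1,W\}\le2|S-\mu|/\mu$. This is immediate if $S^+\ge\mu/2$, and otherwise the right side exceeds $1$. Hoeffding's inequality then gives (ii), and the variance bound gives (iii). ∎

Taking $S=N_\alpha P_\alpha v_a$ and $q=p_a$, the lemma applies to $W=W_a$.

## Appendix B: Proofs for Section 3

*Proof of Lemma 3.1.* For DP, $\varphi$ is $\frac12$-Lipschitz and $\tau=2$.

For EOP, suppose first that $z\ge2$. Then $|z-z_a|/\tau\ge1$, and the claim holds because $\varphi$ takes values in $[0,1]$. On $(-\infty,2)$, the function $1/\varphi(z)=\max\{1,2-z\}$ is $1$-Lipschitz. So for $z<2$,
$$|\varphi(z)-\varphi(z_a)|\le\varphi(z)\,\varphi(z_a)\,|z-z_a|\le|z-z_a|/\tau,\tag{3}$$
using $\varphi(z)\le1$ and $\varphi(z_a)\le1/\tau$.

The second claim follows from $|\hat z_a-z_a|=|\lambda|W_a/p_a$. ∎

## Appendix C: Proofs for Section 4

*Proof of Theorem 4.1.* By Lemma 3.1, $|\hat\alpha_a-\alpha_a|\le\kappa_aW_a$. Lemma A.1(i) gives the first bias bound, and hence consistency. Lemma A.1(ii) gives part 3.

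The second bias bound exceeds $1$ if $p_aN_\alpha<1$. Otherwise, apply Lemma A.1(ii) and (iii) to
$$|\hat\alpha_a-\alpha_a|\le\kappa_a\min\{1,W_a\}+\mathbb I(W_a\ge1).\qquad∎$$

*Proof of Theorem 4.2.* Write $V(f)=P_\beta f-Pf$ and $G_a(t)=\Pr(C\ge t\mid A=a)$. Define
$$H=\sum_a\pi_a|\hat\alpha_a-\alpha_a|,\qquad M=P|\hat g-g|=\sum_a\pi_a|G_a(\hat\alpha_a)-G_a(\alpha_a)|.$$
Theorem 4.1 gives the first two bounds below, and Assumption 2.2 gives the third:
$$\mathbb EH\le B,\qquad\Pr(H\ge x)\le4e^{-N_\alpha/n(x)},\qquad M\le LH.\tag{4}$$

The definitions, together with $m_a\bar\pi_a=P_\beta[v_a\hat g]$, give three identities on every sample:
$$\hat\beta-\beta=V(\ell_{\hat\alpha})+P[\ell_{\hat\alpha}-\ell_\alpha],\tag{5}$$
$$\hat R-R=V\bigl((1-2C)\hat g\bigr)+(\hat\pi-\pi)+P[(1-2C)(\hat g-g)],\tag{6}$$
$$p_a(\hat\rho_a-\rho_a)=V(v_a\hat g)+m_a(\pi_a-\bar\pi_a)+\chi m_a\Bigl(\hat\pi_a\frac{p_a}{\hat p_a^+}-\pi_a\Bigr)+P[v_a(\hat g-g)].\tag{7}$$

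The last term of (5) is at most $H$ in absolute value, because $\ell_\alpha$ is a minimum of two $1$-Lipschitz functions of $\alpha_A$. The last term of (6) is at most $M$ in absolute value. Since $m_a,\hat\pi_a\in[0,1]$ and $v_0+v_1\le1$, summing the absolute values of (7) gives
$$p\,|\hat\Delta-\Delta|\le M+\sum_a\Bigl(|V(v_a\hat g)|+|\bar\pi_a-\pi_a|+\chi W_a+\chi|\hat\pi_a-\pi_a|\Bigr).\tag{8}$$

Given $D_\alpha$, each $V$-term is a centered i.i.d. average. It therefore satisfies (1) with $N=N_\beta$, both conditionally and unconditionally. The range is $r=\frac14$ in (5), $r=2$ in (6) and $r=1$ in (8). The errors of $\hat\pi$, $\hat\pi_a$ and $\bar\pi_a$ satisfy (1) with $r=1$.

(1) **Consistency**: By (1), (4) and Lemma A.1, every term on the right of (5), (6) and (8) tends to $0$ in probability. Assumption 2.2 is used only for $M$. Under Assumption 2.1, the restriction of $G_a$ to $[0,1]$ is continuous at every point of $(0,1]$. So $M\overset p\to0$ still holds when $\alpha_0,\alpha_1>0$.

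(2) **Bias**: Take expectations. In (5) and (6) all terms but the last have mean zero, which leaves the bounds $B$ and $LB$. In (8) we get
$$p\,\mathbb E|\hat\Delta-\Delta|\le LB+\frac2{\sqrt{N_\beta}}+\chi\,\frac{2\sqrt6+1}{\sqrt{pN_\alpha}},$$
and $2\sqrt6+1<6$.

(3) **Sample Complexity**: Allow $\epsilon/2$ for each term of (5), $\epsilon/3$ for each term of (6), and $x=p\epsilon/9$ for each of the nine terms of (8). A union bound with (1), (4) and Lemma A.1(ii) gives
$$\begin{aligned}
\Pr(|\hat\beta-\beta|\ge\epsilon)&\le2e^{-8N_\beta\epsilon^2}+4e^{-N_\alpha/n(\epsilon/2)},\\
\Pr(|\hat R-R|\ge\epsilon)&\le2e^{-N_\beta\epsilon^2/18}+4e^{-N_\alpha/n(\epsilon/(3L))}+2e^{-2N_\alpha\epsilon^2/9},\\
\Pr(|\hat\Delta-\Delta|\ge\epsilon)&\le8e^{-2N_\beta x^2}+4e^{-N_\alpha/n(x/L)}+8\chi e^{-N_\alpha p^2x^2/2}.
\end{aligned}$$
The sample sizes in the table make each right side at most $\delta$. ∎

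When the costs are known, (5) reduces to $V(\ell_\alpha)$. Then (1) with $r=\frac14$ gives the consistency and deviation bound of [1, Theorem 4.3].

*Proof of Corollary 4.4.* The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that the empirical distribution function $F_N$ of $N$ i.i.d. real variables with distribution function $F$ satisfies $\Pr(\sup|F_N-F|>x)\le2e^{-2Nx^2}$. Apply it to the variable equal to $-C$ when $A=a$ and to $1$ otherwise. It follows that
$$K=\max_a\sup_{t\in[0,1]}\bigl|V\bigl(\mathbb I(A=a,\,C\ge t)\bigr)\bigr|$$
satisfies $\Pr(K>x)\le4e^{-2N_\beta x^2}$.

Taking $t=0$ shows $|\bar\pi_a-\pi_a|\le K$. Since $C\,\mathbb I(C\ge t)=\int_0^1\mathbb I(C\ge\max\{s,t\})\,ds$, we also have $|V(v_a\hat g)|\le K$ and $|V((1-2C)\hat g)|\le6K$ for every $\lambda$.

Let $x=p\epsilon/9$ and $y=x/\max\{1,\bar\lambda L/(\tau p)\}$. Consider the event that $K$, $|\hat\pi-\pi|$ and both $|\hat\pi_a-\pi_a|$ are at most $x$, and both $W_a$ are at most $y$. It fails with probability at most
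$$4e^{-2N_\beta x^2}+10e^{-N_\alpha p^2y^2/2}\le\delta.$$
On this event, Lemma 3.1 gives $M\le LH\le x$ for all $\lambda\in\Lambda$. Then (6) gives $|\hat R-R|\le8x\le\epsilon$, and (8) gives $|\hat\Delta-\Delta|\le9x/p=\epsilon$. ∎

## Appendix D: Details on Conventions

Three conventions in [1] admit a second reading. The results carry over to each.

**Atoms at the endpoints.** Suppose Assumption 2.2 is read as allowing atoms at $0$ and $1$, and let $\alpha_a>0$. Then for all $t\in[0,1]$,
$$|G_a(t)-G_a(\alpha_a)|\le\bigl(L_a+\Pr(C=0\mid A=a)/\alpha_a\bigr)\,|t-\alpha_a|.$$
This is all that (4) uses, so Theorem 4.2 holds with this constant in place of $L_a$.

**The floor of $\hat\pi^+_{1|a}$.** We used $1/N_{\alpha,a}$, following the proofs in [1]. Suppose the floor is $1/N_\alpha$ instead. Both versions of $\hat\rho_a$ lie in $[0,N_\alpha]$, and they agree unless $S=N_\alpha P_\alpha v_a<1$. By (2), $\Pr(S<1)\le2\,\mathbb E\,2^{-S}\le2e^{-pN_\alpha/2}$. So the failure probability for $\hat\Delta$ grows by at most $4e^{-pN_\alpha/2}$, and its bias bound by at most $4N_\alpha e^{-pN_\alpha/2}$. Neither changes the stated orders.

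**A separate $\tau$ for each group.** If [1, Theorem 4.1] is applied to one group alone, then $\tau>2$ is possible for EOP, and it forces $z_a<0$. Use the notation of Lemma A.1. The claimed bounds are vacuous if $\mu<1$, so let $\mu\ge1$. When $|S-\mu|\le\mu/2$, we have $\hat z_a\le\frac23z_a$, and hence $\varphi(\hat z_a)\le2/\tau$. Keeping this factor in (3) gives, on that event,
$$|\hat\alpha_a-\alpha_a|\le\frac{4|\lambda|}{\tau^2p_a^2}\cdot\frac{|S-\mu|}{N_\alpha}.$$
The variance bound for $S$ and Hoeffding's inequality then give the bounds of [1] in this case too.
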